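\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks[4]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Av}{\mathrm{Av}}

\begin{document}
\title{\bf\Large Asymptotic independence of extreme order statistics and partial sums of reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Suppose that the partial sums of a function of a stationary reversible Markov chain have a nondegenerate limit law, with a norming that varies regularly with index $H>0$. We prove that the sums are asymptotically independent of the extremes of all local, possibly randomized, statistics of the chain if and only if the limit is normal and $H=1/2$. No mixing or moment condition is imposed, and the extremes need not have a limit law. For ergodic chains under the Kipnis--Varadhan variance condition, the independence extends to order statistics of rank $o(n)$ of any function of the state. For fixed ranks it then also holds almost surely in logarithmic average.
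\end{quote}

\section{Introduction}

A basic question about sums and extremes is whether a sum that obeys the central limit theorem must be asymptotically independent of the largest observations. Chow and Teugels (1979) gave a positive answer for i.i.d.\ variables in the domain of attraction of an extreme value distribution $G$. Li and Tan (2023) treated the $k$-th maximum $M_n^{(k)}$ of such variables, with mean zero and unit variance, and obtained
\[
P\Big(a_n(M_n^{(k)}-b_n)\le x,\ \frac{S_n}{\sqrt n}\le y\Big)\to G(x)\sum_{i=0}^{k-1}\frac{(-\log G(x))^i}{i!}\,\Phi(y).\tag{1.1}
\]
Here $S_n$ is the partial sum and $\Phi$ is the standard normal distribution function. They also proved an almost sure version of (1.1), extending Peng et al.\ (2009).

For dependent sequences there are two main lines of work. The first assumes mixing. Following Anderson and Turkman (1991), Hsing (1995a) showed that an asymptotically normal sum of a strongly mixing stationary sequence is asymptotically independent of the maximum, and Hsing (1995b) considered other rare values under a mixing condition. The second line concerns Gaussian sequences; see Ho and Hsing (1996), McCormick and Qi (2000) and Hu et al.\ (2009). Shi (2026) recently gave a general criterion, which requires control of the binomial moments of the number of exceedances.

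The central limit theorem reaches well beyond these settings. Let $X_i=f(\xi_i)$, where $\{\xi_i\}$ is a stationary reversible Markov chain. Kipnis and Varadhan (1986) proved that $S_n/(\sigma\sqrt n)$ is asymptotically standard normal provided that
\[
\{\xi_i\}\text{ is ergodic},\quad EX_1=0,\quad EX_1^2<\infty,\quad Var(S_n)/n\to\sigma^2\in(0,\infty).\tag{1.2}
\]
This result is designed for particle systems and random media, where strong mixing often fails. In such models exceedances can come in clusters of unbounded size, and their numbers in disjoint time intervals can stay dependent in the limit. The limit of the maximum need not be an extreme value distribution (Franke and Saigo, 2009).

We show that reversibility of the chain can replace mixing entirely. Theorem 2.1 covers sums that converge under a regularly varying norming of index $H>0$. They are asymptotically independent of the extremes of every local statistic exactly when the limit is normal and $H=1/2$. Under (1.2), Theorem 2.3 allows all ranks $k=o(n)$ for functions of the state, and Theorem 3.1 gives an almost sure version for fixed ranks. Time reversibility of $\{X_i\}$ alone is not enough (Example 2.7).

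The mechanism is as follows. Given the present state, an event about exceedances splits into a past factor and a future factor. The sum over a block does not change when the block is read backwards. As a result, it interacts with the two factors only through the product of their increments, and these increments are square summable however slowly the chain mixes.

Several of our tools are borrowed. The spectral approximation is that of Kipnis and Varadhan (1986), and the telescoping in Lemma 2.9 is Lindeberg's. Conditioning blocks on both endpoints was used for the central limit theorem by Peligrad (2020). Section 3 uses the products of McLeish (1974) and the forward--backward martingale decomposition of Lyons and Zheng (1988); see Longla et al.\ (2012) for its discrete form.

\section{The weak limit theorems}

Throughout, $\{\xi_i,i\in\mathbb Z\}$ is a stationary Markov chain on a standard Borel space, with transition operator $Q$ and marginal law $\pi$. It is reversible, that is, $(\xi_0,\xi_1)$ and $(\xi_1,\xi_0)$ have the same law. Thus $Q$ is self-adjoint on $L^2(\pi)$, and given $\xi_0$ the paths $(\xi_i)_{i\ge0}$ and $(\xi_{-i})_{i\ge0}$ are independent and identically distributed. Let $f$ be real and measurable, $X_i=f(\xi_i)$ and $S_n=\sum_{i=1}^nX_i$. Consider the condition
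\[
Z_n:=\frac{S_n-c_n}{d_n}\stackrel{d}{\to}Z,\quad Z\text{ nondegenerate},\quad d_n\text{ regularly varying with index }H>0.\tag{2.1}
\]

Let $\{U_i\}$ be i.i.d.\ uniform variables on $(0,1)$, independent of the chain. A \emph{local array} is a family
\[
Y_{n,i}=h_n(U_i,\xi_i,\ldots,\xi_{i+\ell_n}),\qquad 0\le\ell_n=o(n),
\]
with arbitrary real measurable $h_n$. Examples are $X_i$ itself, noisy observations of the chain, and moving sums. Let $M_n^{(k)}$ be the $k$-th maximum of $Y_{n,1},\ldots,Y_{n,n}$, and put $M_n=M_n^{(1)}$. For levels $u_n^{(j)}$, the point processes of exceedances are
\[
N_n^{(j)}(B)=\sum_{i=1}^nI\big(Y_{n,i}>u_n^{(j)},\ i/n\in B\big),\qquad B\subset(0,1].
\]
We call events $A_n$ \emph{asymptotically independent of} $S_n$ if
\[
\sup_{y}\big|P(A_n,S_n\le y)-P(A_n)P(S_n\le y)\big|\to0 .
\]

\textbf{Theorem 2.1}. {\sl Under (2.1), the following statements are equivalent.

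(i) $Z$ is normal and $H=1/2$.

(ii) For every local array and all levels $u_n$, the events $\{M_n\le u_n\}$ are asymptotically independent of $S_n$.

(iii) For every local array, all levels $u_n^{(1)},\ldots,u_n^{(s)}$, all fixed intervals $B_1,\ldots,B_s\subset(0,1]$ of positive length and all fixed integers $k_1,\ldots,k_s\ge0$, the events $\{N_n^{(j)}(B_j)=k_j,\ 1\le j\le s\}$ are asymptotically independent of $S_n$.}

\medskip
Since $\{M_n^{(j)}\le u_n^{(j)}\}=\{N_n^{(j)}((0,1])<j\}$, we obtain the following extension of (1.1).

\medskip
\textbf{Corollary 2.2}. {\sl Suppose that (2.1) holds with $Z$ standard normal and $H=1/2$. If $k$ is fixed and $P(a_n(M_n^{(j)}-b_n)\le x_j,\ j\le k)\to G(x_1,\ldots,x_k)$ for some $a_n>0$ and $b_n$, then for every $y$
\[
P\big(a_n(M_n^{(j)}-b_n)\le x_j,\ j\le k,\ Z_n\le y\big)\to G(x_1,\ldots,x_k)\Phi(y).
\]}

Under the Kipnis--Varadhan condition the ranks may grow.

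\medskip
\textbf{Theorem 2.3}. {\sl Assume (1.2) and let $Y_{n,i}=h_n(\xi_i)$. Fix $s$, let the ranks $k_{n,1},\ldots,k_{n,s}$ be $o(n)$, and put $A_n=\{M_n^{(k_{n,j})}\le u_n^{(j)},\ j\le s\}$ with arbitrary levels. Then
\[
\sup_y\Big|P\Big(A_n,\frac{S_n}{\sigma\sqrt n}\le y\Big)-P(A_n)\Phi(y)\Big|\to0 .
\]}

This rests on two inequalities whose constants do not depend on the chain. Put $K_n(D)=\sum_{i=1}^nI(\xi_i\in D)$ for measurable $D$.

\medskip
\textbf{Theorem 2.4}. {\sl There are an absolute constant $C$ and constants $C_s$, depending only on $s$, such that the following hold for every stationary reversible chain.

(a) $P(K_n(D)=k)\le C/\sqrt k$ for every $D$ and $1\le k\le n/10$.

(b) If $A=\{K_n(D_j)<k_j,\ j\le s\}$ with integers $1\le k_j\le k$, then for every bounded $g$
\[
\Big|E\Big[I(A)\sum_{i=1}^n(g-Qg)(\xi_i)\Big]\Big|\le C_s\sqrt k\,\|g\|_\infty .
\]}

\textbf{Remark 2.5}. (1) Statement (ii) concerns all local arrays. A particular maximum can be asymptotically independent of the sum when (i) fails, as for the long memory Gaussian sequences of Ho and Hsing (1996).

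(2) Theorem 2.3 fails for ranks $k_n\sim pn$, $0<p<1$, already for i.i.d.\ normal variables.

(3) For i.i.d.\ variables with $\pi(D)=k/n\le1/10$ and $g=I_D$, both bounds of Theorem 2.4 have the exact order. The anti-concentration bounds of Rao (2021) for Markov chains depend on a spectral gap. Nonconcentration of first hitting times is studied by Norris et al.\ (2017) and Chiclana (2026).

\medskip
\textbf{Example 2.6}. Let $\{R_i\}$ be a simple symmetric random walk on $\mathbb Z$ with $R_0=0$. Let $\{\omega(x)\}$ be an independent i.i.d.\ scenery, uniform on $(0,1)$. The chain $\xi_i=\omega(R_i+\cdot)$ is stationary, ergodic and reversible, but not strongly mixing. Take $Y_{n,i}=g(\xi_i)=\omega(R_i)$ and $f=g-Qg$. Then (1.2) holds with $\sigma^2=1/24$. Conditioning on the walk and using Corollary 2.2, we get for $x>0$
\[
P\big(\sqrt n(M_n-1)\le-x,\ S_n\le y\sqrt{n/24}\big)\to E(e^{-x\mathcal R})\,\Phi(y),
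\]
where $\mathcal R$ is the range of standard Brownian motion on $[0,1]$. The mean number of exceedances here is $x\sqrt n$.

\medskip
\textbf{Example 2.7}. In the same model put $X_i=(R_i-R_{i-1})\,\omega(\min(R_{i-1},R_i))$. This sequence is stationary and ergodic. Reversing the order of the steps shows that $(X_n,\ldots,X_1)$ has the law of $(X_1,\ldots,X_n)$. Opposite crossings of an edge cancel, so $E(S_n-R_n/2)^2=E|R_n|/12$. Hence $Var(S_n)\sim n/4$ and the central limit theorem holds. Let $A_n=\{\max_{i\le n}X_i\le1-n^{-1/2}\}$. When $R_n>0$, at least $R_n$ distinct edges have been crossed to the right. Therefore, for $y>0$,
\[
\liminf_nP(A_n)\ge Ee^{-\mathcal R}>0,\qquad \limsup_nP(A_n\mid S_n>y\sqrt n)\le e^{-2y}.
\]
So the sum and the maximum are asymptotically dependent.

\medskip
The proofs use four lemmas. Constants may change from line to line. We write $\|\cdot\|$ for the norm of $L^2(\pi)$, $z^x=\prod_jz_j^{x_j}$ for vectors, and
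\[
T_n=\sum_{i=1}^n\frac{X_{i-1}+X_i}2=S_n+\frac{X_0-X_n}2 .
\]
Note that $T_n$ is unchanged when $(\xi_0,\ldots,\xi_n)$ is reversed. The first lemma is a standard consequence of stationarity.

\medskip
\textbf{Lemma 2.8}. {\sl Consider a stationary sequence of events and two adjacent intervals $J,J'$ of integers. The probability that some event occurs in $J$ while at most $k$ occur in $J'$ is at most $(k+1)|J|/|J'|$.}

\textbf{Proof:} Let $J'$ lie to the left of $J$; the other case is symmetric. Call an index isolated if its event occurs and at most $k$ of the preceding $|J'|$ events occur. Among $|J'|$ consecutive indices at most $k+1$ are isolated, so each index is isolated with probability at most $(k+1)/|J'|$. On the event considered, the first occurrence in $J$ is isolated. $\Box$

\medskip
\textbf{Lemma 2.9}. {\sl Let $m$ be even and $\Xi_j=(\xi_{(j-1)m},\ldots,\xi_{jm})$, $1\le j\le r$. Let $w_j=w(\Xi_j)$, where the complex function $w$ is unchanged by reversal of its arguments and
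\[
|w|\le1+L/r,\qquad E|w_1-1|^2\le L/r .
\]
Let $\mathbf K=\sum_{j=1}^r\nu_j(\Xi_j)$, where the $\nu_j$ are any measurable maps into $\{0,1,\ldots\}^s$. Let $F$ be a function of $(\xi_i)_{i\le0}$ with $|F|\le1$. Then for all $\varepsilon>0$ and $\mathbf k=(k_1,\ldots,k_s)$,
\begin{align*}
&\big|E[F(w_1\cdots w_r-1)I(\mathbf K=\mathbf k)]\big|\\
&\qquad\le C_L2^{k_1+\cdots+k_s}\Big(\varepsilon+rP(|w_1-1|>\varepsilon)+rE\big|E(w_1\mid\xi_0)-1\big|\Big),
\end{align*}
where $C_L$ depends only on $L$.}

\textbf{Proof:} Let $\Delta$ denote the last bracket. Take $z\in\mathbb C^s$ with all coordinates of modulus $1/2$, and put
\[
\kappa_j=z^{\nu_j(\Xi_j)},\qquad \alpha_j=F\prod_{l\le j}w_l\kappa_l,\qquad\beta_j=\prod_{l>j}\kappa_l .
\]
Then $\alpha_r-F\beta_0=F(w_1\cdots w_r-1)z^{\mathbf K}$. By Cauchy's formula it suffices to prove $|E(\alpha_r-F\beta_0)|\le C_L\Delta$.

Either $\kappa_j=1$ or $|\kappa_j|\le1/2$, so $|1-\kappa_j|\le3(1-|\kappa_j|)$. Telescoping gives the pathwise bounds
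\[
|\alpha_j|\le e^L,\qquad\sum_j|\alpha_{j-1}||1-\kappa_j|\le3e^L,\qquad\sum_j|1-\kappa_j||\beta_j|\le3.\tag{2.2}
\]
Put $\zeta_j=\xi_{jm}$, $\varphi_j(\zeta_j)=E(\alpha_j\mid\zeta_j)$ and $\psi_j(\zeta_j)=E(\beta_j\mid\zeta_j)$. Write $\nabla_j\varphi=\varphi(\zeta_j)-\varphi(\zeta_{j-1})$. We first show that
\[
\sum_{j=1}^rE|\nabla_j\varphi_{j-1}|^2+\sum_{j=1}^rE|\nabla_j\psi_j|^2\le C_L.\tag{2.3}
\]
Since $m$ is even, the spectrum of $Q^m$ lies in $[0,1]$. Thus for any $\varphi,\varphi'\in L^2(\pi)$,
\[
E|\nabla_j\varphi|^2=2\langle\varphi,(1-Q^m)\varphi\rangle\le2\langle\varphi,(1-Q^{2m})\varphi\rangle\le2E|\varphi(\zeta_{j-1})-\varphi'(\zeta_j)|^2.\tag{2.4}
\]
The last step holds because $\langle\varphi,(1-Q^{2m})\varphi\rangle$ is the least mean square error in predicting $\varphi(\zeta_{j-1})$ from $\zeta_j$.

Let $G_j=w_j\kappa_j\varphi_{j-1}(\zeta_{j-1})$. The Markov property gives $E(\alpha_{j-1}\mid\Xi_j)=\varphi_{j-1}(\zeta_{j-1})$ and $E(G_j\mid\zeta_j)=\varphi_j(\zeta_j)$. Hence
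\begin{align*}
E|G_j-\varphi_j(\zeta_j)|^2&=E|G_j|^2-\|\varphi_j\|^2\le\|\varphi_{j-1}\|^2-\|\varphi_j\|^2+C_L/r,\\
E|G_j-\varphi_{j-1}(\zeta_{j-1})|^2&\le C_LE|w_j-1|^2+C_LE\big(|\alpha_{j-1}||1-\kappa_j|\big).
\end{align*}
By (2.2), both right-hand sides have sum at most $C_L$. Now (2.4) with $\varphi=\varphi_{j-1}$ and $\varphi'=\varphi_j$ bounds the first sum in (2.3). The same argument in reversed time, with $G_j=\kappa_j\psi_j(\zeta_j)$, bounds the second.

Next,
\[
\alpha_r-F\beta_0=\sum_{j=1}^r\alpha_{j-1}(w_j-1)\kappa_j\beta_j .
\]
By (2.2), deleting the displayed factors $\kappa_j$ changes the expectation by at most $3e^LE\max_j|w_j-1|\le C_L\Delta$. By the Markov property, the $j$-th term then has expectation $E[(w_j-1)\varphi_{j-1}(\zeta_{j-1})\psi_j(\zeta_j)]$. Reversal of $\Xi_j$ preserves its law, fixes $w_j$ and exchanges $\zeta_{j-1}$ with $\zeta_j$. So this expectation equals
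\[
E\big[(w_j-1)(\varphi_{j-1}\psi_j)(\zeta_{j-1})\big]-\tfrac12E\big[(w_j-1)\,\nabla_j\varphi_{j-1}\,\nabla_j\psi_j\big].
\]
The first term is at most $e^LE|E(w_1\mid\xi_0)-1|$ in modulus. In the second, the event $\{|w_j-1|>\varepsilon\}$ contributes at most $C_LP(|w_1-1|>\varepsilon)$. The remaining contributions sum to at most $C_L\varepsilon$, by (2.3) and the Cauchy--Schwarz inequality. $\Box$

\medskip
\textbf{Lemma 2.10}. {\sl Let (2.1) hold with $Z$ standard normal and $H=1/2$, and put $V_m=(T_m-c_m)/d_m$. Then $c_{2m}-2c_m=o(d_m)$, and $E(e^{\ii\theta V_m}\mid\xi_0)\to e^{-\theta^2/2}$ in $L^1$ for every real $\theta$.}

\textbf{Proof:} Since $d_m\to\infty$, we have $V_m\stackrel d\to Z$. Let $\mu_m$ be the conditional law of $V_m$ given $\xi_0$. These random measures have tight means. So every subsequence has a further subsequence along which $\mu_m$ converges in law to a random probability measure $\mu$, and $E\mu=N(0,1)$.

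Let $V_m'$ be $V_m$ computed from $\xi_0,\xi_{-1},\ldots,\xi_{-m}$. Given $\xi_0$, the variables $V_m,V_m'$ are independent with law $\mu_m$. Thus $(V_m,V_m')\stackrel d\to(V,V')$, where $V,V'$ are independent with law $\mu$ given $\mu$. By stationarity,
\[
V_m+V_m'\stackrel d=\frac{d_{2m}}{d_m}V_{2m}+\frac{c_{2m}-2c_m}{d_m}.
\]
Hence the last constant has a finite limit $c$, and $V+V'$ has law $N(c,2)$. Taking means gives $c=0$. For real $\lambda$ it follows that
\[
E\Big(\int e^{\lambda x}\mu(dx)\Big)^2=Ee^{\lambda(V+V')}=e^{\lambda^2}=\Big(E\int e^{\lambda x}\mu(dx)\Big)^2 .
\]
So almost surely $\int e^{\lambda x}\mu(dx)=e^{\lambda^2/2}$ for all rational $\lambda$, and $\mu=N(0,1)$. Both assertions follow. $\Box$

\medskip
For the last lemma take $D_j,k_j,k$ as in Theorem 2.4(b), and put
\[
a=(I_{D_1},\ldots,I_{D_s}),\quad K=\sum_{i=1}^na(\xi_i),\quad K^+=\sum_{i=0}^{n+1}a(\xi_i),\quad\psi(x)=I(x_j<k_j,\ j\le s).
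\]

\textbf{Lemma 2.11}. {\sl For every bounded $g$,
\[
\Big|\sum_{i=1}^nE\big[Qg(\xi_i)\psi(K+a(\xi_i))-g(\xi_i)\psi(K^+-a(\xi_i))\big]\Big|\le(C\log2k)^s\|g\|_\infty .
\]}

\textbf{Proof:} First replace $\psi(x)$ by $z^x$, where all $|z_j|\le1$. Define $v_1=z^a$ and $v_{i+1}=z^aQv_i$. For $l=n+1-i$, reversibility and the Markov property give
\[
E(z^{K+a(\xi_i)}\mid\xi_i)=(v_iv_l)(\xi_i),\qquad E(z^{K^+-a(\xi_i)}\mid\xi_i)=(Qv_i\,Qv_l)(\xi_i).
\]
As $Q$ is self-adjoint, the $i$-th term is $\int g\,[Q(v_iv_l)-Qv_i\,Qv_l]\,d\pi$. The bracket is a conditional covariance, so the term is at most $\|g\|_\infty\sqrt{e_ie_l}$ in modulus, where
\[
e_i=\|v_i\|^2-\|Qv_i\|^2\le\|v_i\|^2-\|v_{i+1}\|^2 .
\]
Since $\sum_ie_i\le1$, the whole sum is at most $\|g\|_\infty$ in modulus. Finally, for integers $x\ge0$,
\[
I(x<k_j)=\frac1{2\pi\ii}\oint_{|z|=1-1/(2k)}\frac{z^x\,dz}{z^{k_j}(1-z)} .
\]
On this circle $|z|^{-k_j}\le2$ and $\oint|1-z|^{-1}|dz|\le C\log2k$. Apply this formula in each coordinate. $\Box$

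\medskip
\textbf{Proof of Theorem 2.1:} Under (2.1), asymptotic independence of $A_n$ and $S_n$ implies
\[
Cov\big(e^{\ii\theta Z_n},I(A_n)\big)\to0\tag{2.5}
\]
locally uniformly in $\theta$, by tightness and integration by parts. Conversely, if $Z$ is normal and (2.5) holds for each $\theta$, then asymptotic independence follows. To see this, apply the continuity theorem to the law of $Z_n$ given $A_n$, along subsequences on which $P(A_n)$ has a positive limit. Clearly (iii) implies (ii).

\emph{(i) implies (iii).} We may take $Z$ standard normal. We may also drop the $U_i$, since $(\xi_i,U_i)$ is again a stationary reversible chain. Let $A_n$ be the event in (iii). Fix $\theta$ and a power $r$ of $2$, let $m=2[n/(2r)]$, and put
\[
w_j=\exp\Big(\ii\theta\,\frac{T_{jm}-T_{(j-1)m}-c_m}{\sqrt r\,d_m}+\frac{\theta^2}{2r}\Big).
\]
We have $E|w_1-1|^2\to e^{\theta^2/r}-1$, so Lemma 2.9 applies for large $n$ with $L=e^{\theta^2}$.

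Since $0\le n-rm<2r$, the variables $S_n-T_{rm}$ are tight, and convergence of types gives $c_n-c_{rm}=o(d_n)$. Lemma 2.10 gives $c_{rm}-rc_m=o(d_n)$, and $d_n\sim\sqrt r\,d_m$. Therefore
\[
w_1\cdots w_r-e^{\ii\theta Z_n+\theta^2/2}\to0\quad\text{in }L^1.\tag{2.6}
\]

Call $i\le n$ good if $(j-1)m<i\le jm-\ell_n$ for some $j\le r$. Let $\mathbf K$ be the vector of counts in (iii), restricted to good indices. It has the form required in Lemma 2.9. The other indices form at most $r$ intervals of length $o(n)$. For large $n$, each nonempty intersection of such an interval with $nB_j$ is adjacent to an interval of at least $cn$ good indices in $nB_j$, where $c=c(r,B_j)>0$. By Lemma 2.8, $P(A_n\,\triangle\,\{\mathbf K=\mathbf k\})\to0$.

By Lemma 2.10, $E|E(w_1\mid\xi_0)-1|\to0$. For given $\varepsilon>0$ and all large $r$, Lemma 2.9 and (2.6) now yield
\[
\limsup_n\big|E[(e^{\ii\theta Z_n+\theta^2/2}-1)I(A_n)]\big|\le C_{\theta,\mathbf k}\big(\varepsilon+rP(|\theta Z|\ge\varepsilon\sqrt r/2)\big).
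\]
Let $r\to\infty$ and then $\varepsilon\to0$ to obtain (2.5).

\emph{(ii) implies (i).} We may assume that $d_n$ is nondecreasing. Put $c_0=0$ and
\[
Z_n(t)=\big(T_{[nt]}-[nt]c_n/n\big)/d_n,\qquad t\ge0 .
\]
Let $\gamma_{n,i}=\gamma_n(\xi_i,\ldots,\xi_{i+\ell_n})\ge0$ with $\ell_n=o(n)$. Apply (ii) to $Y_{n,i}=I(U_i>e^{-\gamma_{n,i}})$ and $u_n=0$. Integrating out the $U_i$ in (2.5) gives
\[
Cov\Big(e^{\ii\theta Z_n(1)},\exp\Big(-\sum_{i=1}^n\gamma_{n,i}\Big)\Big)\to0\quad\text{locally uniformly in }\theta.\tag{2.7}
\]

\emph{Step 1: tightness and continuity.} The family $(T_j-c_j)/d_j$ is tight, and $T_{j+l}-T_j$ has the law of $T_l$. Hence $|c_{j+l}-c_j-c_l|\le Cd_{j+l}$. Put $e_j=c_j-jc_n/n$ and $e^*=\max_{j\le n}|e_j|$. For $j\le n/2$ we have $|e_{2j}-2e_j|\le Cd_n$ and $|e_j+e_{n-j}|\le Cd_n$. So $e^*\le(e^*+3Cd_n)/2$, that is, $e^*\le3Cd_n$. Thus $Z_n(t)$ is tight for $t\le1$, and by stationarity for every $t$.

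If $l=o(n)$ and $p$ is a fixed positive integer, then $|e_{pl}-pe_l|\le Cpd_{pl}=o(d_n)$, because $H>0$. Hence $\limsup|e_l|/d_n\le3C/p$ for every $p$. It follows that $Z_n(t_n)\to0$ in probability whenever $t_n\to0$. Fix $\theta$ and put $\phi_n(t,x)=E(e^{\ii\theta Z_n(t)}\mid\xi_0=x)$. Then $\phi_n(0,\cdot)=1$ and
\[
\lim_{\delta\to0}\limsup_n\sup_{|t-t'|\le\delta}\|\phi_n(t,\cdot)-\phi_n(t',\cdot)\|_{L^1(\pi)}=0.\tag{2.8}
\]

\emph{Step 2: independent increments.} In (2.7) take $\gamma_{n,i}=\lambda v_n(\xi_i)/n$, with arbitrary measurable $0\le v_n\le1$. Divide by $\lambda$, and let $n\to\infty$ and then $\lambda\downarrow0$. This gives $Cov(e^{\ii\theta Z_n(1)},n^{-1}\sum_iv_n(\xi_i))\to0$. Since $v_n$ is arbitrary,
\[
\Big\|\frac1n\sum_{i=1}^nE(e^{\ii\theta Z_n(1)}\mid\xi_i=\cdot\,)-Ee^{\ii\theta Z_n(1)}\Big\|_{L^1(\pi)}\to0
\]
locally uniformly in $\theta$. Use this with $[nt]$ and $\theta d_{[nt]}/d_n$ in place of $n$ and $\theta$; the change of centering only contributes a constant factor of modulus one. By reversibility,
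\[
E(e^{\ii\theta Z_n(t)}\mid\xi_i=x)=\phi_n(i/n,x)\,\phi_n(t-i/n,x),\qquad 1\le i\le[nt].
\]
Together with (2.8), this shows that for each $t>0$ the function $\int_0^t\phi_n(v,\cdot)\phi_n(t-v,\cdot)\,dv$ is within $o(1)$ of a constant in $L^1(\pi)$.

Let $\xi,\xi'$ be independent with law $\pi$. Regard $\phi_n(\cdot,\xi)$ and $\phi_n(\cdot,\xi')$ as random elements of the unit ball of $L^\infty(0,\infty)$, which is compact and metrizable in the weak* topology. Let $(\phi,\phi')$ be a subsequential limit in law. Taking Laplace transforms of the convolutions and using dominated convergence, we find that almost surely
\[
\Big(\int_0^\infty e^{-pt}\phi(t)\,dt\Big)^2=\Big(\int_0^\infty e^{-pt}\phi'(t)\,dt\Big)^2\quad\text{for all rational }p>0 .
\]
By analyticity, $\phi=\phi'$ or $\phi=-\phi'$. By (2.8), the averages of $\phi$ and of $\phi'$ over $(0,\delta)$ tend to $1$ in probability as $\delta\to0$. So $\phi=\phi'$ almost surely. Consequently the average of $\phi_n(\cdot,\xi)-\phi_n(\cdot,\xi')$ over any interval $(t,t+\delta)$ tends to zero in probability. Using (2.8) again, we get
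\[
\|\phi_n(t,\cdot)-Ee^{\ii\theta Z_n(t)}\|_{L^1(\pi)}\to0\quad\text{for all }t,\theta .
\]
By the Markov property and Step 1, every subsequential finite-dimensional limit of $Z_n(\cdot)$ has independent stationary increments and is stochastically continuous. Such a process is determined by its law at time one. So $Z_n(\cdot)$ converges in finite-dimensional distributions to a L\'evy process $Z(\cdot)$ with $Z(1)\stackrel d=Z$. Let $\Pi$ be its L\'evy measure.

\emph{Step 3: no jumps.} Fix $\eta>0$ and put $\chi(x)=\min(1,(|x|-\eta)^+)$. Define
\[
J_{n,\delta}=\frac1{n\delta}\sum_{i=1}^n\chi\big(Z_n(i/n+\delta)-Z_n(i/n)\big),\qquad J_\delta=\frac1\delta\int_0^1\chi\big(Z(t+\delta)-Z(t)\big)dt .
\]
These variables lie in $[0,1/\delta]$. By Steps 1 and 2, Fubini's theorem and dominated convergence, $E[e^{\ii\theta Z_n(1)}J_{n,\delta}^p]\to E[e^{\ii\theta Z(1)}J_\delta^p]$ for all integers $p\ge0$. So $(Z_n(1),J_{n,\delta})\stackrel d\to(Z(1),J_\delta)$. The paths of $Z(\cdot)$ are c\`adl\`ag and $\chi$ vanishes near zero, so almost surely
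\[
J_\delta\to J:=\sum_{0<t\le1}\chi\big(Z(t)-Z(t-)\big)\quad\text{as }\delta\to0 .
\]
Choose $\delta_n\to0$ so slowly that $(Z_n(1),J_{n,\delta_n})\stackrel d\to(Z(1),J)$. Then (2.7), with $\ell_n=[n\delta_n]$, and the exponential formula for the jumps give
\[
1=\frac{Ee^{\ii\theta Z(1)-J}}{Ee^{\ii\theta Z(1)}\,Ee^{-J}}=\exp\int(1-e^{\ii\theta x})(1-e^{-\chi(x)})\,\Pi(dx).
\]
Taking moduli, $\int(1-\cos\theta x)(1-e^{-\chi(x)})\Pi(dx)=0$ for all $\theta$ and $\eta$. Hence $\Pi=0$ and $Z$ is normal. Finally, $Z(2)$ has variance $2\,Var(Z)$, and by (2.1) it is distributed as a translate of $2^HZ$. Thus $H=1/2$. $\Box$

\medskip
\textbf{Proof of Theorem 2.4:} Write $\Gamma(g)=E[\psi(K)\sum_{i=1}^n(g-Qg)(\xi_i)]$. First let $s=1$, fix $n$, and put
\[
x_k=kP(K^+=k),\qquad q_k=P(K<k\le K^+).
\]
For $\psi(x)=I(x<k)$ we have
\begin{align*}
\psi(K+a(\xi_i))&=\psi(K)-a(\xi_i)I(K=k-1),\\
\psi(K^+-a(\xi_i))&=\psi(K)-I(K<k\le K^+)+a(\xi_i)I(K^+=k).\tag{2.9}
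\end{align*}
Insert (2.9) into Lemma 2.11 with $g=1$. This gives $nq_k\le(k-1)P(K=k-1)+x_k+C\sqrt k$. Since $P(K=k-1)\le P(K^+=k-1)+q_k$, we obtain
\[
(n-k)q_k\le x_{k-1}+x_k+C\sqrt k.\tag{2.10}
\]
Next take $g=a$ and discard the nonnegative term $E[I(K=k-1)\sum_i(a\,Qa)(\xi_i)]$. This gives
\[
x_k-kq_k\le E[K\,I(K^+=k)]\le kq_k+|\Gamma(a)|+C\sqrt k .
\]
The sum in $\Gamma(a)$ differs by at most $1$ from the martingale $\mathcal M_n=\sum_{i=1}^n(a(\xi_i)-Qa(\xi_{i-1}))$. Let $\tau$ be the time of the $k$-th visit to $D_1$ after time $0$. On $\{K<k\}$ we have $\mathcal M_n=\mathcal M_{n\wedge\tau}$, and
\[
E\mathcal M_{n\wedge\tau}^2\le E\sum_{i\le n\wedge\tau}Qa(\xi_{i-1})=E\sum_{i\le n\wedge\tau}a(\xi_i)\le k .
\]
So $|\Gamma(a)|\le\sqrt k+1$, and
\[
x_k\le2kq_k+C\sqrt k.\tag{2.11}
\]
If $k\le n/9$, then $2k/(n-k)\le1/4$, and (2.10) and (2.11) give $x_k\le x_{k-1}/3+C\sqrt k$. Starting from $x_0=0$ and summing the geometric series, we get $x_k\le C\sqrt k$. Returning to (2.10),
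\[
x_k+nq_k+(k-1)P(K=k-1)\le C\sqrt k,\qquad1\le k\le n/9.\tag{2.12}
\]
Applied with $n-2$ in place of $n$, this proves (a) for $n\ge20$. Smaller $n$ are trivial.

Now let $s$ be arbitrary and $k\le n/9$. In Lemma 2.11 replace both values of $\psi$ by $\psi(K)$. By (2.9) and (2.12), applied to each coordinate, the total error is at most $Cs\sqrt k\|g\|_\infty$. Since $(\log2k)^s\le C_s\sqrt k$, (b) follows. If $k>n/9$, the martingale decomposition above, with $g$ in place of $a$, gives $|\Gamma(g)|\le(\sqrt n+2)\|g\|_\infty\le5\sqrt k\|g\|_\infty$. $\Box$

\medskip
\textbf{Proof of Theorem 2.3:} We first recall the approximation of Kipnis and Varadhan. For $v\in L^2(\pi)$ let $\rho_v$ be its spectral measure with respect to $Q$. Put $S_n(v)=\sum_{i=1}^nv(\xi_i)$ and $\|v\|_-^2=\int(1-\lambda)^{-1}\rho_v(d\lambda)$. Then
\[
\frac1nES_n(v)^2=\int\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\lambda^{|j|}\rho_v(d\lambda)\le2\|v\|_-^2.\tag{2.13}
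\]
The integrand is nonnegative and tends to $(1+\lambda)/(1-\lambda)$, so (1.2) and Fatou's lemma give $\|f\|_-<\infty$. By spectral truncation near $1$ and the bound $\|g-Qg\|_-\le\sqrt2\|g\|$, we can approximate $f$ in $\|\cdot\|_-$ by functions $f'=g-Qg$, with $g$ taken from any given dense subset of $L^2(\pi)$.

Fix a bounded real $g$. For real $t$ define a kernel and a probability measure by
\[
Q_t(x,dy)=\frac{e^{tg(y)}Q(x,dy)}{Qe^{tg}(x)},\qquad\pi_t(dx)\propto e^{tg(x)}Qe^{tg}(x)\,\pi(dx).
\]
The measure $\pi_t(dx)Q_t(x,dy)$ is symmetric, so this is again a stationary reversible chain. Its law $P_t$ on $(\xi_0,\ldots,\xi_n)$ has density
\[
L_t=\frac{d\pi_t}{d\pi}(\xi_0)\prod_{i=1}^n\frac{e^{tg(\xi_i)}}{Qe^{tg}(\xi_{i-1})},\qquad\text{and}\quad\Big|\frac{d}{dt}\log L_t-\sum_{i=1}^n(g-Q_tg)(\xi_i)\Big|\le6\|g\|_\infty .
\]
The event $A_n$ has the form in Theorem 2.4(b), with $D_j=\{h_n>u_n^{(j)}\}$ and $k=k_n=\max_jk_{n,j}$. That theorem applies to every $Q_t$ with the same constant. Hence $|dP_t(A_n)/dt|\le C_s\sqrt{k_n}\|g\|_\infty$, and for real $\lambda$
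\[
\big|E[(L_{\lambda/\sqrt n}-1)I(A_n)]\big|\le C_s|\lambda|\,\|g\|_\infty\sqrt{k_n/n}\to0.\tag{2.14}
\]

Put $\sigma_g^2=\|g\|^2-\|Qg\|^2=\lim ES_n(f')^2/n$. Taylor's formula for $\log Qe^{tg}$ and the ergodic theorem give
\[
L_{\lambda/\sqrt n}=\exp\big(\lambda S_n(f')/\sqrt n-\lambda^2\sigma_g^2/2+\varepsilon_n\big),
\]
where $\varepsilon_n$ is uniformly bounded and tends to zero almost surely. As $EL_t=1$, the sequence $E\exp(\lambda S_n(f')/\sqrt n)$ is bounded for each real $\lambda$. So the entire functions
\[
\lambda\mapsto E\big[\big(e^{\lambda S_n(f')/\sqrt n}-e^{\lambda^2\sigma_g^2/2}\big)I(A_n)\big]
\]
are locally uniformly bounded. They tend to zero on the real line by (2.14) and the Cauchy--Schwarz inequality. By Vitali's theorem they also tend to zero at $\lambda=\ii\theta$.

By (2.13), both $|\sigma-\sigma_g|$ and $E|S_n-S_n(f')|/\sqrt n$ are at most $\sqrt2\|f-f'\|_-$. Letting $f'\to f$, we obtain $E[(e^{\ii\theta S_n/\sqrt n}-e^{-\theta^2\sigma^2/2})I(A_n)]\to0$ for every $\theta$. The continuity theorem, used as after (2.5), completes the proof. $\Box$

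\section{The almost sure limit theorem}

For fixed ranks the factorization also holds along almost every path. As before, nothing is assumed about the extremes themselves.

\medskip
\textbf{Theorem 3.1}. {\sl Assume (1.2) and let $Y_{n,i}=h_n(\xi_i)$. Fix $k$ and put $A_n=\{M_n^{(j)}\le u_n^{(j)},\ j\le k\}$ with arbitrary levels. Then for every $y$,
\[
\lim_{N\to\infty}\frac1{\log N}\sum_{n=k}^N\frac1nI(A_n)\Big[I\Big(\frac{S_n}{\sigma\sqrt n}\le y\Big)-\Phi(y)\Big]=0\quad a.s.
\]
In particular, if the logarithmic averages of $I(A_n)$ converge almost surely to $G$, then those of $I(A_n,\ S_n\le y\sigma\sqrt n)$ converge almost surely to $G\,\Phi(y)$.}

\medskip
Two further lemmas are needed. Write $\Av_N(x_n)=(\log N)^{-1}\sum_{n\le N}x_n/n$ and $n'=[n/\log^4n]$. Finitely many terms do not affect the limits, so $n$ is always taken large.

\medskip
\textbf{Lemma 3.2}. {\sl If the complex variables $\eta_n$ are uniformly bounded and $|E\eta_n\bar\eta_l|\le C/\log^2n$ for $l\le n'$, then $\Av_N(\eta_n)\to0$ a.s.}

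\textbf{Proof:} Since $\sum_{n'<l\le n}1/l=O(\log\log n)$, we have $E|\Av_N(\eta_n)|^2=O(\log\log N/\log N)$. This is summable along $N_j=[e^{j^2}]$. The gaps are filled by boundedness, because $\log N_{j+1}/\log N_j\to1$. $\Box$

\medskip
\textbf{Lemma 3.3}. {\sl For every stationary reversible chain, ergodic or not, and every real $v\in L^2(\pi)$ with $\|v\|_-<\infty$,
\[
E\limsup_N\Av_N\big(1\wedge(|S_n(v)|/\sqrt n)\big)\le C\|v\|_- ,
\]
where $C$ is an absolute constant.}

\textbf{Proof:} If $v=g-Qg$, then $D(x,y)=g(y)-Qg(x)$ satisfies
\[
D(x,y)+D(y,x)=v(x)+v(y),\quad E(D(\xi_0,\xi_1)\mid\xi_0)=0,\quad ED(\xi_0,\xi_1)^2\le2\|v\|_-^2 .
\]
By approximation, such a function $D$ exists whenever $\|v\|_-<\infty$. Put
\[
\mathcal M_n=\sum_{i=1}^nD(\xi_{i-1},\xi_i),\qquad\mathcal M_n^*=\sum_{i=1}^nD(\xi_i,\xi_{i-1}).
\]
Then $2S_n(v)=\mathcal M_n+\mathcal M_n^*+o(\sqrt n)$ a.s. Both sums have stationary orthogonal increments, so the Rademacher--Menshov theorem shows that they are $o(\sqrt n\log^2n)$ a.s. Thus $\mathcal M_{n'}$ and $\mathcal M^*_{n'}$ are $o(\sqrt n)$ a.s., and it suffices to treat
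\[
x_n=1\wedge\frac{|\mathcal M_n-\mathcal M_{n'}|}{\sqrt n},\qquad x_n^*=1\wedge\frac{|\mathcal M^*_n-\mathcal M^*_{n'}|}{\sqrt n}.
\]

Let $\gamma(x)=E(D(\xi_0,\xi_1)^2\mid\xi_0=x)$ and $\Psi=1\wedge\sup_n(n^{-1}\sum_{j=0}^{n-1}Q^j\gamma)^{1/2}$. Hopf's maximal inequality gives $\pi(\Psi>t)\le t^{-2}\int\gamma\,d\pi$, so $\int\Psi\,d\pi\le C\|v\|_-$. Conditional orthogonality, used in each direction of time, gives
\[
E(x_n\mid\xi_{n'})\le\Psi(\xi_{n'}),\qquad E(x_n^*\mid\xi_n)\le\Psi(\xi_n).
\]
The variable $x_n-E(x_n\mid\xi_{n'})$ is orthogonal to all functions of $(\xi_i)_{i\le n'}$. The variable $x_l^*-E(x_l^*\mid\xi_l)$ is orthogonal to all functions of $(\xi_i)_{i\ge l}$. So Lemma 3.2 applies to both sequences of differences.

Finally, by the ergodic theorem $\Av_N(\Psi(\xi_n))$ converges a.s.\ to a limit with mean $\int\Psi\,d\pi$. So does $\Av_N(\Psi(\xi_{n'}))$, since $\sum_{n:\,n'=l}1/n\sim1/l$ and $\log N'\sim\log N$. $\Box$

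\medskip
\textbf{Proof of Theorem 3.1:} Fix $\theta$ and $\delta>0$. We approximate $S_n$ by a martingale whose increments are bounded and unchanged by time reversal.

For even $m$, the function $q_m(\lambda)=(1-\lambda^m)/(m(1-\lambda))$ takes values in $[0,1]$ on $[-1,1)$, and it tends to zero there as $m\to\infty$. Choose an even $m$ with $\int q_m(\lambda)(1-\lambda)^{-1}\rho_f(d\lambda)\le\delta^2$. The operator $1+Q^m$ is invertible on $L^2(\pi)$, so there is a bounded real $g$ such that $f'=(1-Q)(1+Q^m)g$ satisfies $\|f-f'\|_-\le\delta$. Put $b=\frac12(1+Q)(1-Q^m)g$ and
\[
\tau_j=\sum_{i=(j-1)m+1}^{jm}\frac{f'(\xi_{i-1})+f'(\xi_i)}2-b(\xi_{(j-1)m})-b(\xi_{jm}),\qquad\Theta_n=\sum_{1\le j\le n/m}\tau_j .
\]
Each $\tau_j$ is a bounded function of $\Xi_j$ and is unchanged by reversal. Also $E(\tau_1\mid\xi_0)=0$, because $\frac12(1+Q)\sum_{i=0}^{m-1}Q^if'=(1+Q^m)b$. Moreover,
\[
S_n-\Theta_n=S_n(f-f')+2\sum_{1\le j\le n/m}b(\xi_{jm})+O(1).
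\]
For the reversible chain $\{\xi_{jm}\}$, the squared norm $\|\cdot\|_-^2$ of $b/\sqrt m$ equals
\[
\frac1{4m}\int(1+\lambda)^2(1-\lambda^m)\rho_g(d\lambda)\le\int\frac{q_m(\lambda)}{1-\lambda}\rho_{f'}(d\lambda)\le4\delta^2,
\]
where the last step is the triangle inequality. Applying Lemma 3.3 to both chains gives
\[
E\limsup_N\Av_N\big(1\wedge(|S_n-\Theta_n|/\sqrt n)\big)\le C\delta.\tag{3.1}
\]

Now put
\[
W_n=\prod_{1\le j\le n/m}\big(1+\ii\theta\tau_j/\sqrt n\big),\qquad\eta_n=(W_n-1)I(A_n).
\]
These variables are uniformly bounded, as are all partial products. Let $j_0=\lceil n'/m\rceil$. Define $\widetilde W_n$ using only the blocks $j_0<j\le n/m$, and define $\widetilde A_n$ using only the indices $j_0m<i\le m[n/m]$. The product of the first $j_0$ factors has mean $1$ and squared modulus at most $1+O(n'/n)$. Hence $E|W_n-\widetilde W_n|=O(\sqrt{n'/n})$. By Lemma 2.8, $P(A_n\,\triangle\,\widetilde A_n)=O(n'/n)$.

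The event $\widetilde A_n$ is a disjoint union of $k!$ events that prescribe the $k$ exceedance counts. For $l\le n'$ apply Lemma 2.9 to each of them, with time origin $j_0m$, with $w_j=1+\ii\theta\tau_j/\sqrt n$, and with $F$ a fixed multiple of $\bar\eta_l$. For $\varepsilon=(1+|\theta|\|\tau_1\|_\infty)/\sqrt n$ the other two error terms in that lemma vanish. Therefore
\[
|E\eta_n\bar\eta_l|=O\big(\sqrt{n'/n}+n^{-1/2}\big)=O(1/\log^2n),\qquad l\le n',
\]
and Lemma 3.2 gives $\Av_N(\eta_n)\to0$ a.s.

By the ergodic theorem, $n^{-1}\sum_{j\le n/m}\tau_j^2$ converges a.s.\ to a bounded, possibly random, limit $\varsigma^2$. Expanding $\log W_n$ gives $W_n-\exp(\ii\theta\Theta_n/\sqrt n+\theta^2\varsigma^2/2)\to0$ a.s. With $\Lambda_\delta=e^{-\theta^2\varsigma^2/2}$, (3.1) now yields
\[
E\limsup_N\big|\Av_N\big(I(A_n)(e^{\ii\theta S_n/\sqrt n}-\Lambda_\delta)\big)\big|\le C_\theta\,\delta.\tag{3.2}
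\]
The same holds with $A_n$ replaced by the whole space. As $\delta$ is arbitrary, $\Av_N(e^{\ii\theta S_n/\sqrt n})$ converges a.s.\ to a limit $\Lambda$, and $E|\Lambda-\Lambda_\delta|\le C_\theta\delta$. Since $X_n=o(\sqrt n)$ a.s., $\Lambda$ is shift invariant, and hence constant by ergodicity. The central limit theorem identifies its mean as $e^{-\theta^2\sigma^2/2}$. Letting $\delta\to0$ in (3.2), we obtain
\[
\Av_N\big(I(A_n)(e^{\ii\theta S_n/\sqrt n}-e^{-\theta^2\sigma^2/2})\big)\to0\quad a.s.
\]

By Fubini's theorem, almost every path satisfies this for almost every $\theta$. On such a path, consider the measures that put mass $I(A_n)/(n\log N)$ at $S_n/\sqrt n$ for $k\le n\le N$. Take any subsequence along which their total masses converge, say to $p$. Their Fourier transforms then converge almost everywhere to $pe^{-\theta^2\sigma^2/2}$, so the measures converge weakly to $p\,N(0,\sigma^2)$. This proves the theorem. $\Box$

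\begin{thebibliography}{99}\small

\bibitem{AT} Anderson, C. W., Turkman, K. F. The joint limiting distribution of sums and maxima of stationary sequences. J. Appl. Probab., 1991, 28, 33--44.

\bibitem{Ch} Chiclana, R. Nonconcentration of hitting times for random walks on graphs. arXiv:2605.17513, 2026.

\bibitem{CT} Chow, T. L., Teugels, J. L. The sum and the maximum of i.i.d. random variables. In: Proceedings of the Second Prague Symposium on Asymptotic Statistics, North-Holland, 1979, 81--92.

\bibitem{FS} Franke, B., Saigo, T. The extremes of random walks in random sceneries. Adv. Appl. Probab., 2009, 41, 452--468.

\bibitem{HH} Ho, H. C., Hsing, T. On the asymptotic joint distribution of the sum and maximum of stationary normal random variables. J. Appl. Probab., 1996, 33, 138--145.

\bibitem{Ha} Hsing, T. A note on the asymptotic independence of the sum and maximum of strongly mixing stationary random variables. Ann. Probab., 1995a, 23, 938--947.

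\bibitem{Hb} Hsing, T. On the asymptotic independence of the sum and rare values of weakly dependent stationary random variables. Stochastic Process. Appl., 1995b, 60, 49--63.

\bibitem{HPQ} Hu, A., Peng, Z., Qi, Y. Joint behavior of point process of exceedances and partial sum from a Gaussian sequence. Metrika, 2009, 70, 279--295.

\bibitem{KV} Kipnis, C., Varadhan, S. R. S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys., 1986, 104, 1--19.

\bibitem{LT} Li, G., Tan, Z. The limit theorems on extreme order statistics and partial sums of i.i.d. random variables. arXiv preprint, 2023.

\bibitem{LPP} Longla, M., Peligrad, C., Peligrad, M. On the functional central limit theorem for reversible Markov chains with nonlinear growth of the variance. J. Appl. Probab., 2012, 49, 1091--1105.

\bibitem{LZ} Lyons, T. J., Zheng, W. A. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Ast\'erisque, 1988, 157--158, 249--271.

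\bibitem{MQ} McCormick, W. P., Qi, Y. Asymptotic distribution for the sum and maximum of Gaussian processes. J. Appl. Probab., 2000, 37, 958--971.

\bibitem{Mc} McLeish, D. L. Dependent central limit theorems and invariance principles. Ann. Probab., 1974, 2, 620--628.

\bibitem{NPZ} Norris, J., Peres, Y., Zhai, A. Surprise probabilities in Markov chains. Combin. Probab. Comput., 2017, 26, 603--627.

\bibitem{Pe} Peligrad, M. A new CLT for additive functionals of Markov chains. Stochastic Process. Appl., 2020, 130, 5695--5708.

\bibitem{PWN} Peng, Z., Wang, L., Nadarajah, S. Almost sure central limit theorem for partial sums and maxima. Math. Nachr., 2009, 282, 632--636.

\bibitem{Ra} Rao, S. The Littlewood--Offord problem for Markov chains. Electron. Commun. Probab., 2021, 26.

\bibitem{Sh} Shi, H. A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351, 2026.

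\end{thebibliography}
\end{document}
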